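## A SHARP CONDITION NUMBER THRESHOLD FOR UNIFORM GAP BOUNDS IN THE INERTIAL HYBRID STEEPEST-DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine Eslamian's inertial hybrid steepest-descent method for a variational inequality with a $\delta$-strongly monotone, $l$-Lipschitz operator over the common fixed points of generalized demimetric mappings. The relaxation parameters stay away from the ends of their range, and the error is measured by the dual gap and the fixed point residuals. We prove that the error of the best iterate tends to zero uniformly in the mappings, for all such operators, if and only if $l\le 2\delta$. If $l>2\delta$, uniformity fails for every admissible step size sequence, already for an affine operator on $\mathbb R^6$ and uniformly Lipschitz mappings, and averaging the iterates does not restore it. In that case, the error level that can be guaranteed in the limit of small steps and small inertia is exactly $(l^2-4\delta^2)R^2/(4\delta)$, where $R$ is the initial distance to the solution. Applications concern minimization, viscosity approximation, affine operators and split feasibility.

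**Keywords.** Hierarchical variational inequality; Generalized demimetric mappings; Dual gap function; Lower bound; Cyclic monotonicity.

### 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space and $F:\mathcal H\to\mathcal H$ is $\delta$-strongly monotone and $l$-Lipschitz continuous, where $0<\delta\le l$. Every nonempty closed convex set $\Omega\subset\mathcal H$ contains exactly one point $x^*$ with

$$\langle Fx^*,y-x^*\rangle\ge0,\quad\forall y\in\Omega.\tag{1.1}$$

The problem of finding $x^*$ is called hierarchical when $\Omega$ is known only as a fixed point set.

Yamada's hybrid steepest-descent method [1] alternates an application of a nonexpansive mapping with a vanishing step along $-F$. Its strong convergence extends to quasi-nonexpansive mappings under regularity assumptions such as demiclosedness [2, 3, 4]. A still wider class is due to Kawasaki and Takahashi [5].

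**Definition 1.1.** For $\zeta\ne0$, a mapping $T:\mathcal H\to\mathcal H$ that has a fixed point is $\zeta$-generalized demimetric if $\zeta\langle x-y,x-Tx\rangle\ge\|x-Tx\|^2$ whenever $x\in\mathcal H$ and $y\in Fix(T)$.

Eslamian [6] added an inertial step and obtained strong convergence for two finite families of such mappings, with no restriction on the condition number $l/\delta$. We ask how far this theorem can be made quantitative.

The distance to $x^*$ has no rate that is valid for all mappings: on $\mathbb R$, take $Fx=x-1$ and $Tx=(1-\eta)x$, start at $1$, and let $\eta\to0$. The usual substitute is to require small infeasibility, here the fixed point residuals, together with a small value of the dual gap function

$$g(x)=\sup_{y\in\Omega}\langle Fy,x-y\rangle .\tag{1.2}$$

Gap bounds are known when the constraint is a monotone variational inequality [7, 8] or a system of convex inequalities [9]. In those settings infeasibility is measured by a convex function, so the iterates can be averaged. The paper [9] also contains an impossibility theorem for last iterates, which concerns merely monotone operators. Körnlein [10] obtained rates of metastability for the hybrid steepest-descent method with nonexpansive mappings. None of these results covers generalized demimetric mappings, whose residual can be large at an average of approximate fixed points.

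We show that the answer depends on the condition number. For the algorithm of [6], with relaxation parameters bounded away from the ends of their range, we prove the following.

- If $l\le2\delta$, the error of the best iterate tends to zero uniformly in the mappings. Suitable parameters give $O(N^{-1/3})$ after $N$ steps, and $O(\sqrt{\log N/N})$ if $l<2\delta$ (Theorem 3.1).
- If $l>2\delta$, then for every admissible step size sequence there is an affine $F$ on $\mathbb R^6$ for which no uniform rate exists. This remains true if arbitrary convex combinations of the iterates are allowed (Theorem 3.2).
- If $l>2\delta$, the level that can be guaranteed in the limit of small steps and small inertia is exactly $\frac{l^2-4\delta^2}{4\delta}\|x_1-x^*\|^2$ (Theorem 3.3).

The upper bounds adapt the best-iterate argument for subgradient methods [11]. The number $2=1/\cos(\pi/3)$ reflects the known fact that a planar rotation is 3-cyclically monotone exactly up to the angle $\pi/3$ [12, 13]. Our main contribution is the matching construction, in which the mapping traps the iterates near a periodic orbit. The threshold is a statement about this algorithm and the gap (1.2). We do not claim that the exponents in the upper bounds are optimal.

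### 2. PRELIMINARIES

We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$, denote the metric projection onto $\Omega$ by $P_\Omega$, and regard $\mathbb C$ as a real Euclidean plane.

**Definition 2.1.** A mapping $G:\mathcal H\to\mathcal H$ is

- demiclosed at $0$ if $x_n\rightharpoonup x$ and $Gx_n\to0$ imply $Gx=0$;
- 1-inverse-strongly monotone if $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$ for all $x,y$;
- 3-cyclically monotone if $\sum_{j=0}^2\langle Gx_j,x_j-x_{j+1}\rangle\ge0$ for all $x_0,x_1,x_2$, where $x_3=x_0$.

Expanding the square and using Definition 1.1 gives the first lemma.

**Lemma 2.1.** [6] *If $T$ is $\zeta$-generalized demimetric, $y\in Fix(T)$ and $\theta>0$, then*

$$\|x+\operatorname{sgn}(\zeta)\theta(Tx-x)-y\|^2\le\|x-y\|^2-\theta\Big(\frac2{|\zeta|}-\theta\Big)\|Tx-x\|^2 .$$

**Lemma 2.2.** [1] *Let $0<\gamma<2\delta/l^2$ and $\kappa_0=1-\sqrt{1-2\gamma\delta+\gamma^2l^2}>0$. For $\beta\in[0,1]$, the mapping $I-\gamma\beta F$ is $(1-\beta\kappa_0)$-Lipschitz continuous.*

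**Lemma 2.3.** *We have $g(x)\ge\langle Fx^*,x-x^*\rangle$ on $\mathcal H$ and $g(x)\ge\frac\delta4\|x-x^*\|^2$ on $\Omega$. Moreover, the inequality*

$$g(x)\le\langle Fx,x-x^*\rangle+\Lambda\|x-x^*\|^2,\quad\forall x\in\mathcal H,\tag{2.1}$$

*holds with $\Lambda=\frac{l^2}{4\delta}-\delta$. If $F$ is 3-cyclically monotone, it also holds with $\Lambda=0$.*

*Proof.* For the lower bounds, take $y=x^*$ and $y=(x+x^*)/2$ in (1.2). Now let $y\in\Omega$. Writing $Fy=Fx^*+(Fy-Fx^*)$ and using (1.1), we obtain

$$\langle Fy,x-y\rangle\le\langle Fx^*,x-x^*\rangle+l\|y-x^*\|\|x-x^*\|-\delta\|y-x^*\|^2.\tag{2.2}$$

The last two terms sum to at most $\frac{l^2}{4\delta}\|x-x^*\|^2$, and the first is at most $\langle Fx,x-x^*\rangle-\delta\|x-x^*\|^2$. This proves (2.1). If $F$ is 3-cyclically monotone, the cycle $y,x,x^*$ gives

$$\langle Fy,x-y\rangle\le\langle Fx,x-x^*\rangle+\langle Fx^*,x^*-y\rangle\le\langle Fx,x-x^*\rangle.\qquad\square$$

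In particular, $x^*$ is the only point of $\Omega$ at which $g\le0$.

### 3. THE ALGORITHM AND ITS WORST-CASE ANALYSIS

Let $T^{(i)}$, $1\le i\le m$, be $\zeta^{(i)}$-generalized demimetric, and let $S^{(j)}$, $1\le j\le k$, be $\vartheta^{(j)}$-generalized demimetric. Assume that all $I-T^{(i)}$ and $I-S^{(j)}$ are demiclosed at $0$ and that the common fixed point set $\Omega$ is nonempty. The algorithm of [6] is

$$\begin{cases}w_n=x_n+\alpha_n^*(x_n-x_{n-1}),\\ y_n=w_n+\sum_{i=1}^m a^{(i)}\operatorname{sgn}(\zeta^{(i)})\theta_n^{(i)}(T^{(i)}w_n-w_n),\\ z_n=y_n+\sum_{j=1}^k b^{(j)}\operatorname{sgn}(\vartheta^{(j)})\delta_n^{(j)}(S^{(j)}y_n-y_n),\\ x_{n+1}=z_n-t_nFz_n,\qquad t_n=\gamma\beta_n,\quad n\ge1.\end{cases}\tag{3.1}$$

We fix $c>0$ and call the parameters admissible if

- (i) $0<\gamma<2\delta/l^2$, $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$;
- (ii) $a^{(i)},b^{(j)}\ge c$ and $\sum_i a^{(i)}=\sum_j b^{(j)}=1$;
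- (iii) $\varepsilon_n>0$ and $\varepsilon_n/\beta_n\to0$;
- (iv) $\alpha_n^*\ge0$, $\alpha_n^*\|x_n-x_{n-1}\|\le\varepsilon_n$, $c\le\theta_n^{(i)}\le 2/|\zeta^{(i)}|-c$ and $c\le\delta_n^{(j)}\le2/|\vartheta^{(j)}|-c$.

The margin at the upper ends in (iv) is not stated in [6], but it is used there to reach equation (3.13). Our lower bounds do not need it.

A *run* is any sequence generated by (3.1) with parameters obeying (iv), which may be chosen adaptively. The residual and the error of step $n$ are

$$r_n=\max_{i,j}\{\|T^{(i)}w_n-w_n\|,\ \|S^{(j)}y_n-y_n\|\},\qquad E_n=\max\{g(w_n),r_n\}.$$

**Definition 3.1.** Fix $c$, $\zeta^{(i)}$, $\vartheta^{(j)}$ and the parameters in (i)–(iii). Given $F$, $\Omega$ and $x_1$, let $\mathcal E_N$ be the supremum of $\min_{n\le N}E_n$ over all mappings as above with common fixed point set $\Omega$, and over all runs. The algorithm has a *uniform rate for $F$* if $\mathcal E_N\to0$ for every $\Omega$ and $x_1$.

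**3.1. Upper bounds.** By the *data* we mean $\delta,l,\gamma,c,\zeta^{(i)},\vartheta^{(j)}$, a number $\Lambda$ satisfying (2.1), and upper bounds for $\|x_1-x^*\|$, $\|Fx^*\|$ and $\sup_n\varepsilon_n/\beta_n$. The letter $C$ denotes constants that depend only on the data.

Lemma 2.1 and the convexity of $\|\cdot\|^2$ give

$$\|z_n-y\|^2\le\|w_n-y\|^2-c^3r_n^2,\quad\forall y\in\Omega .$$

Lemma 2.2 then yields

$$\|x_{n+1}-x^*\|\le(1-\beta_n\kappa_0)\|x_n-x^*\|+\beta_n\big(\varepsilon_n/\beta_n+\gamma\|Fx^*\|\big).$$

Hence, as in [6], the points $x_n,w_n,z_n$ lie within a distance $D$ of $x^*$, where $D$ depends only on the data. Expanding the last line of (3.1), we get, for all $y\in\Omega$ with $\|y-x^*\|\le lD/\delta$,

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-c^3r_n^2-2t_n\langle Fz_n,z_n-y\rangle+C(\varepsilon_n+t_n^2).\tag{3.2}$$

Put $s_n=\|x_n-x^*\|^2$.

**Lemma 3.1.** *There is $\tau_0>0$, depending only on the data, with the following property. If $0<\Delta\le1$,*

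$$t_n\le\tau_0\Delta^2,\qquad\varepsilon_n\le\tau_0\Delta t_n,\tag{3.3}$$

*and $E_n>\Lambda_+s_n+\Delta$, then $s_{n+1}\le s_n-t_n(\Delta+2\Lambda_-s_n)$.*

*Proof.* The function $\langle Fx,x-x^*\rangle$ is Lipschitz continuous on bounded sets, and $\|z_n-w_n\|\le Cr_n$. So (2.1) gives

$$\langle Fz_n,z_n-x^*\rangle\ge g(w_n)-\Lambda s_n-C(\varepsilon_n+r_n).$$

Insert this into (3.2) with $y=x^*$, and apply Young's inequality to the term containing $t_nr_n$. We obtain

$$s_{n+1}\le s_n-2t_n\Big[\frac{c^3r_n^2}{4t_n}+g(w_n)-\Lambda_+s_n\Big]-2t_n\Lambda_-s_n+C(\varepsilon_n+t_n^2).$$

If $g(w_n)>\Lambda_+s_n+\Delta$, the bracket exceeds $\Delta$. Otherwise $r_n>\Delta$, and the bracket is at least $c^3/(4\tau_0)-D\|Fx^*\|-\Lambda_+D^2$, which exceeds $1$ for small $\tau_0$. Finally, $C(\varepsilon_n+t_n^2)\le2C\tau_0\Delta t_n\le\Delta t_n$ for small $\tau_0$. $\square$

**Theorem 3.1.** *Let the parameters be admissible, and suppose that (2.1) holds with $\Lambda\le0$. This is the case if $l\le2\delta$ or if $F$ is 3-cyclically monotone. Then (3.1) has a uniform rate for $F$. Moreover:*

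- (a) *if $\beta_n=(n+1)^{-2/3}$ and $\varepsilon_n=O(1/n)$, then $\mathcal E_N=O(N^{-1/3})$;*
- (b) *if $\Lambda<0$, $t_n=\frac{\log n}{|\Lambda|n}$ for large $n$, and $\varepsilon_n=O(n^{-3/2})$, then $\mathcal E_N=O(\sqrt{\log N/N})$.*

*Proof.* Suppose that (3.3) holds and $E_n>\Delta$ for $n_1\le n\le N$. Lemma 3.1 gives

$$\Delta\sum_{n=n_1}^Nt_n\le D^2.\tag{3.4}$$

For any $\Delta\in(0,1]$, conditions (i) and (iii) provide an $n_1$ from which (3.3) holds, and then an $N$ that violates (3.4). Neither depends on the mappings or on the run. Thus $\mathcal E_N\to0$.

For (a) and (b), let $N$ be large and $n_1=\lceil N/2\rceil$.

In case (a), take $\Delta=C_0N^{-1/3}$. For a large constant $C_0$, condition (3.3) holds on $[n_1,N]$, and the left side of (3.4) is at least $C_0\gamma/4>D^2$.

In case (b), take $\Delta=C_0\sqrt{\log N/N}$, so that (3.3) holds again. If $E_n>\Delta$ throughout $[n_1,N]$, each step multiplies $s_n+\Delta/(2|\Lambda|)$ by at most $1-2|\Lambda|t_n\le\exp(-2\log N/N)$. There are at least $N/2$ such steps, so $\Delta\le(2|\Lambda|D^2+1)/N$. This is false for large $N$. $\square$

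**3.2. A trapping orbit.** We first describe the idea of the construction. If the mapping exactly balances the step along $-Fx$ at a point $x$, then $\langle Fx,x-y\rangle\le0$ for all $y\in\Omega$, and so $g(x)\le0$. Iterates with a persistent positive gap therefore have to keep moving.

For $\lambda\in\mathbb C$ with $\mu=\operatorname{Re}\lambda>0$, define

$$A_\lambda(p,q)=(\lambda p-\bar\lambda q,\ \lambda p+\bar\lambda q),\qquad(p,q)\in\mathbb C^2 .$$

Direct calculation gives

$$\langle A_\lambda u,u\rangle=\mu\|u\|^2,\qquad\|A_\lambda u\|^2=2|\lambda|^2\|u\|^2.\tag{3.5}$$

Our mapping will keep $q$ close to $p$. The flow of $-A_\lambda$ then moves $p$ by $\dot p\approx(\bar\lambda-\lambda)p$, which is an undamped rotation.

For use in Section 4, we work with any operator $A$ that has the following property.

**(H)** $A$ is a linear, $\delta$-strongly monotone operator with $\|A\|\le l$ on a real Hilbert space $\mathcal U=\mathbb C^2\times\mathcal V$. Its compression to $\mathbb C^2$ is $A_\lambda$, where $|\lambda|^2>2\mu^2$.

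By (3.5), (H) implies $l>2\mu\ge2\delta$. Conversely, if $l>2\delta$, then (H) holds for

$$\mathcal V=\{0\},\qquad A=A_\lambda,\qquad\lambda=\delta+\mathrm i\sqrt{l^2/2-\delta^2}.\tag{3.6}$$

Let $\mathcal H=\mathcal U\times\mathbb R^2$, which is $\mathbb R^6$ in case (3.6). Write its points as $x=(u,h,\xi)=(p,q,v,h,\xi)$. Choose $\nu\in(0,1)$ so small that

$$g_\nu:=|\lambda|^2/\mu-2\mu-\nu-2\delta\nu^2>0 .$$

Put $M=2\mu/\nu+1+\delta\nu$ and

$$F(u,h,\xi)=\big(Au,\ \delta h-M,\ \delta(\xi-\nu)\big),\qquad\Omega=\{(p,0,0,0,0):p\in\mathbb C\}.$$

Then $F$ is $\delta$-strongly monotone and $l$-Lipschitz continuous. Since $F0\perp\Omega$, we have $x^*=0$. The gap function is

$$g(x)=Q(u)-Mh-\delta\nu\xi,\qquad Q(u)=\sup_{p'\in\mathbb C}\big\{\langle A(p',0,0),u\rangle-\mu|p'|^2\big\}.\tag{3.7}$$

Here $Q$ is a continuous nonnegative quadratic form that does not depend on $\nu$, and $Q(p,p,0)=|\lambda|^2|p|^2/\mu$. Therefore $g=g_\nu$ on the circle

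$$\Gamma=\{(p,p,0,\nu,\nu):|p|=1\}.$$

Let $K=\{x:g(x)\ge g_\nu/2\}$ and $x^\perp=x-P_\Omega x$. Define

$$\pi(p)=\Big(0,\frac p{\max\{|p|,1/2\}},0,\nu,\nu\Big)\in\Omega^\perp,\qquad e(x)=x^\perp-\pi(p),$$

$$d_1(x)=\langle e(x),\pi(p)\rangle,\qquad d_2(x)=h-\nu,\qquad d=\min\{d_1,d_2\}.$$

The map $\pi$ is 2-Lipschitz, $e$ is 3-Lipschitz, and $d\le\|e\|$. For $0<\eta\le1/4$, set

$$G_\eta x=\sigma(x)e(x)+\psi(x)x^\perp,$$

where

$$\sigma(x)=\tfrac12\big(\min\{d(x),1-\|e(x)\|\}\big)_+,\qquad\psi(x)=\eta+\frac{\min\{1,\operatorname{dist}(x,K)\}}{4\max\{1,\|x^\perp\|\}}.$$

**Lemma 3.2.** *The mapping $G_\eta$ is Lipschitz continuous with a constant independent of $\eta$, and*

$$\|G_\eta x\|\ge\psi(x)\|x^\perp\|.\tag{3.8}$$

*For each $\zeta\ne0$, the mapping $T=I-\zeta G_\eta$ is $\zeta$-generalized demimetric, $Fix(T)=\Omega$, and $I-T$ is demiclosed at $0$.*

*Proof.* The product $\sigma e$ vanishes where $\|e\|\ge1$. Where $\|e\|<2$, both factors are bounded and have bounded local Lipschitz constants. The map $(\psi(x)-\eta)x^\perp$ is the product of a bounded Lipschitz function and the projection of $x^\perp$ onto the unit ball. This proves the first assertion.

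If $\sigma(x)>0$, then $d_1(x)>0$, so $\langle e(x),x^\perp\rangle=\|e(x)\|^2+d_1(x)\ge\|e(x)\|^2$. Since $G_\eta x\perp\Omega$ and $\sigma+\psi\le1$, we obtain, for $y\in\Omega$,

$$\langle G_\eta x,x-y\rangle=\langle G_\eta x,x^\perp\rangle\ge\sigma(x)\|e(x)\|^2+\psi(x)\|x^\perp\|^2\ge\|G_\eta x\|^2 .$$

This gives (3.8) and the inequality in Definition 1.1. On $\Omega$ we have $d_2<0$ and $x^\perp=0$, so $G_\eta=0$ there. Finally, $\|G_\eta x\|\ge\eta\|x^\perp\|$ excludes other zeros and implies demiclosedness. $\square$

We also need rescaled copies. For $\omega>0$, *problem $P(\omega,\eta)$* consists of the operator $\omega F(\cdot/\omega)$ and the mappings

$$T^{(i)}=I-\zeta^{(i)}\omega G_\eta(\cdot/\omega),\qquad S^{(j)}=I .$$

Rescaling preserves $\Omega$ and all monotonicity, Lipschitz and demimetric constants. It multiplies gaps by $\omega^2$ and residuals by $\omega$. After division by $\omega$, every run for $P(\omega,\eta)$ satisfies $z_n=y_n$, $\|w_n-x_n\|\le\varepsilon_n/\omega$, and

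$$y_n=w_n-\theta_nG_\eta w_n,\qquad x_{n+1}=y_n-t_nFy_n,\qquad c_0\le\theta_n\le2,\tag{3.9}$$

where $\theta_n=\sum_ia^{(i)}|\zeta^{(i)}|\theta_n^{(i)}$ and $c_0=c\min_i|\zeta^{(i)}|$.

Put $\varphi(x)=|p|-1$ and $U_\rho=\{x:|\varphi(x)|\le\rho,\ \|e(x)\|\le\rho\}$. For $\rho\le1/4$, each point of $U_\rho$ is within $2\rho$ of the compact set $\Gamma$ and has norm at most $3$.

**Lemma 3.3.** *For every $\rho>0$ there is $\tau\in(0,1/4]$ such that the following holds for all $N\ge1$ and $0<\eta\le\tau/N$. Suppose that $\operatorname{dist}(x_1,\Gamma)\le\tau$, and that (3.9) holds for $n\le N$ with $0\le t_n\le\tau$ and $\|w_n-x_n\|\le\tau t_n$. Then $x_n,w_n,y_n\in U_\rho$ for all $n\le N$.*

*Proof.* *Step 1: the effect of $F$.* Where $|p|>1/2$, the map $\pi$ is smooth and has constant norm, and $d_1(x)=\langle x^\perp,\pi(p)\rangle-\|\pi(p)\|^2$. At $x\in\Gamma$ we have $x^\perp=\pi(p)$, which is orthogonal to the range of $\pi'(p)$. Hence $\nabla d_1(x)=\pi(p)$, and on $\Gamma$

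$$\langle\nabla d_1,-F\rangle=-2\mu+\nu(M-\delta\nu)=\nu,\qquad\langle\nabla d_2,-F\rangle=M-\delta\nu\ge1 .$$

Decreasing $\rho$, we may assume that $\rho\le1/4$, that $U_\rho\subset K$, and that both derivatives are at least $\nu/2$ on $U_\rho$. On this set $\sigma=d_+/2$ and $\psi=\eta$.

For $x\in U_\rho$, the first coordinate of $F(x-e(x))$ is $\lambda p-\bar\lambda p/|p|$. Its component along $p/|p|$ is $\mu\varphi(x)$. Thus

$$|\langle\nabla\varphi(x),Fx\rangle-\mu\varphi(x)|\le l\|e(x)\|.$$

The operator $F$ and the second derivatives of $\varphi,d_1,d_2$ are bounded on $U_\rho$. By Taylor's formula, there are $C_1,\bar t>0$ such that, for $y\in U_{3\rho/4}$ and $0\le t\le\bar t$, the point $y^+=y-tFy$ satisfies

$$\|e(y^+)\|\le\|e(y)\|+C_1t,\qquad d(y^+)\ge d(y)+\nu t/4,\tag{3.10}$$

$$|\varphi(y^+)|\le(1-\mu t)|\varphi(y)|+lt\|e(y)\|+C_1t^2.\tag{3.11}$$

Let $L=4(C_1+1)/\nu$ and $V=\|e\|-Ld$. Then (3.10) gives

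$$V(y^+)\le V(y)-t.\tag{3.12}$$

The function $V$ vanishes on $\Gamma$ and is Lipschitz continuous on the ball of radius $3$, say with constant $C_2$.

*Step 2: the induction.* Put $\rho_1=\mu\rho/(8l)\le\rho/8$. We show that, for small $\tau$,

$$|\varphi(x_n)|\le\rho/2,\qquad\|e(x_n)\|\le\rho_1,\qquad V(x_n)\le C_2\big(\tau+6(n-1)\eta\big).\tag{3.13}$$

Every smallness requirement on $\tau$ below is independent of $n$, $N$ and $\eta$. For $n=1$, (3.13) follows from $\operatorname{dist}(x_1,\Gamma)\le\tau$.

Assume (3.13) for some $n\le N$. Then $w_n\in U_{3\rho/4}$, $\|e(w_n)\|\le\rho_1+3\tau^2$, and

$$V(w_n)\le C_2\big(\tau+6(n-1)\eta\big)+C_2\tau t_n\le8C_2\tau.\tag{3.14}$$

Let $\tilde y=w_n-\theta_n\sigma(w_n)e(w_n)$, so that $\|y_n-\tilde y\|\le6\eta$. The points $w_n,\tilde y,y_n$ have the same coordinate $p$. For fixed $p$, both $d_1$ and $d_2$ are linear functions of $e$. Consequently,

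$$e(\tilde y)=\kappa\,e(w_n),\qquad V(\tilde y)=\kappa V(w_n),\qquad\kappa=1-\tfrac12\theta_nd(w_n)_+\in[0,1].$$

In particular, $\|e(y_n)\|\le2\rho_1$ and $y_n\in U_{3\rho/4}$. So (3.10)–(3.12) apply with $y=y_n$ and $y^+=x_{n+1}$.

First, if $C_2\tau\le1$, then (3.12) and (3.14) give

$$V(x_{n+1})\le\kappa V(w_n)+6C_2\eta-t_n\le C_2(\tau+6n\eta).$$

Second, $\|e(x_{n+1})\|\le\kappa\|e(w_n)\|+(6+C_1)\tau$. This is at most $\rho_1$ if $\|e(w_n)\|\le\rho_1/2$. Otherwise, (3.14) yields $Ld(w_n)=\|e(w_n)\|-V(w_n)\ge\rho_1/4$, and therefore

$$\|e(x_{n+1})\|\le\Big(1-\frac{c_0\rho_1}{8L}\Big)(\rho_1+3\tau^2)+(6+C_1)\tau\le\rho_1 .$$

Third, (3.11) gives

$$|\varphi(x_{n+1})|\le(1-\mu t_n)\Big(\frac\rho2+\tau t_n\Big)+2l\rho_1t_n+C_1t_n^2\le\frac\rho2-t_n\Big(\frac{\mu\rho}4-(1+C_1)\tau\Big)\le\frac\rho2 .$$

This proves (3.13) for $n+1$, and with it the lemma. $\square$

**3.3. Lower bounds.** Lemma 3.3 requires small steps from the start. The next theorem removes this restriction.

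**Theorem 3.2.** *Let $l>2\delta$. Fix $c$, $\zeta^{(i)}$, $\vartheta^{(j)}$ and any parameters satisfying (i)–(iii). There exist an affine, $\delta$-strongly monotone and $l$-Lipschitz continuous operator on $\mathbb R^6$, a plane $\Omega$, a point $x_1$ and a number $\Delta_0>0$ with the following property.*

*For every $N$ there are $\zeta^{(i)}$-generalized demimetric mappings $T^{(i)}$, with $Fix(T^{(i)})=\Omega$, with $I-T^{(i)}$ demiclosed at $0$, and with Lipschitz constants independent of $N$, such that every run of (3.1) with $S^{(j)}=I$ satisfies:*

- (a) *$g\ge\Delta_0$ at all the points $x_n,w_n,y_n,z_n$ with $1\le n\le N$;*
- (b) *$\max\{g(x),\|x-T^{(1)}x\|\}\ge\Delta_0$ for every convex combination $x$ of these points.*

*In particular, (3.1) has no uniform rate for this operator. For any $A$ satisfying (H), the same holds on $\mathcal U\times\mathbb R^2$ for the operator $\operatorname{diag}(A,\delta,\delta)-f$, with a suitable vector $f$.*

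*Proof.* By (3.6), it suffices to treat a general $A$ satisfying (H). We use $P(\omega,\eta)$, where only $\eta$ will depend on $N$, and we work with the run divided by $\omega$.

*Step 1: an approach path with positive gap.* Each $I-t_nF$ is nonexpansive by Lemma 2.2, and bijective because $t_nl<2\delta/l<1$. Given an index $n_0$ and a point $\bar x_{n_0}\in\Gamma$, define $\bar x_n=(\bar u_n,\bar h_n,\nu)$ backwards by

$$\bar x_{n+1}=(I-t_nF)\bar x_n,\qquad1\le n<n_0 .$$

Put $\Sigma_n=t_n+\dots+t_{n_0-1}$. From $M-\delta\bar h_{n+1}=(1-\delta t_n)(M-\delta\bar h_n)$ we get $M-\delta\bar h_n\ge M-\delta\nu\ge1$. Hence $\nu-\bar h_n\ge\Sigma_n>0$ for $n<n_0$.

The norms $\|\bar u_n\|$ are nonincreasing in $n$, so $\|\bar u_n-\bar u_{n_0}\|\le l\Sigma_n\|\bar u_n\|$. If $l\Sigma_n\le1/2$, this forces $\|\bar u_n\|\le2\sqrt2$, and $Q$ is Lipschitz continuous on the ball of that radius. If $l\Sigma_n>1/2$, then $Q(\bar u_n)\ge0\ge(1-2l\Sigma_n)Q(\bar u_{n_0})$. In both cases,

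$$Q(\bar u_n)\ge Q(\bar u_{n_0})-C_3\Sigma_n,$$

where $C_3$ depends only on $A$ and $l$. Now fix $\nu$ so small that $g_\nu>0$ and $M\ge C_3$. By (3.7),

$$g(\bar x_n)\ge g_\nu+(M-C_3)\Sigma_n\ge g_\nu .$$

So, whatever $n_0$ is, the points $\bar x_n$ with $n<n_0$ lie in the open set

$$O=\{x:g(x)>g_\nu/2,\ h<\nu,\ \xi>\nu/2\}.$$

On this set $G_\eta x=\eta x^\perp$.

*Step 2: entering the trap.* Choose $\rho\le\min\{1/4,\nu/2\}$ with $U_\rho\subset K$, and take $\tau$ from Lemma 3.3. Choose $n_0$ such that $t_n\le\tau$ and $\varepsilon_n\le\tau t_n$ for $n\ge n_0$. Choose $\tau_1\in(0,\tau]$ such that the closed balls of radius $\tau_1$ about $\bar x_1,\dots,\bar x_{n_0-1}$ lie in $O$. Fix $\omega\ge1$ with $\sum_{n<n_0}\varepsilon_n/\omega\le\tau_1/2$, and let the rescaled run start at $\bar x_1$.

Given $N$, take $\eta\le\tau/N$ so small that $2\eta\sum_{n<n_0}(\|\bar x_n\|+1)\le\tau_1/2$. If $n<n_0$ and $\|w_n-\bar x_n\|\le\tau_1$, then

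$$\|x_{n+1}-\bar x_{n+1}\|\le\|y_n-\bar x_n\|\le\|x_n-\bar x_n\|+\varepsilon_n/\omega+2\eta(\|\bar x_n\|+1).$$

By induction, $x_n,w_n,y_n$ are within $\tau_1$ of $\bar x_n$ for $n<n_0$, and $\operatorname{dist}(x_{n_0},\Gamma)\le\tau$. Lemma 3.3, applied from the index $n_0$, keeps the remaining points up to index $N$ in $U_\rho$.

Thus all the points in (a) lie in $K$, satisfy $\xi\ge\nu/2$, and belong to a ball that does not depend on $N$.

*Step 3: convex combinations.* A convex combination $x$ of these points lies in the same ball and has $\|x^\perp\|\ge\nu/2$. By (3.8),

$$\|G_\eta x\|\ge\frac\nu8\min\{1,\operatorname{dist}(x,K)\}.$$

Since $g$ is Lipschitz continuous on bounded sets, there is $\rho_2\in(0,1)$, independent of $N$, such that $\operatorname{dist}(x,K)<\rho_2$ implies $g(x)\ge g_\nu/4$. Undoing the scaling, we obtain (a) and (b) with

$$\Delta_0=\min\{\omega^2g_\nu/4,\ \omega|\zeta^{(1)}|\nu\rho_2/8\}.\qquad\square$$

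Theorems 3.1 and 3.2 show that the threshold is $l/\delta=2$. The construction also determines the size of the obstruction. Call a run *$\tau$-slow* if $t_n\le\tau$ and $\varepsilon_n\le\tau t_n$ for all $n$.

**Theorem 3.3.** *Let $l>2\delta$, $\Lambda=\frac{l^2-4\delta^2}{4\delta}$, $R>0$ and $0<\Delta\le1$. Fix $\gamma,c,\zeta^{(i)},\vartheta^{(j)}$, and consider admissible parameters.*

- (a) *For all $F,\Omega,x_1$ with $\|x_1-x^*\|\le R$ there is $\tau>0$, independent of the mappings, such that every $\tau$-slow run satisfies*
$$\min_{n\le N}E_n\le\Lambda R^2+\Delta\quad\text{whenever}\quad\sum_{n\le N}t_n>R^2/\Delta .$$
- (b) *There are an affine $F$ on $\mathbb R^6$, a plane $\Omega$, a point $x_1$ with $\|x_1-x^*\|=R$, and $\tau>0$ with the following property. For every $N$ there are mappings as in Theorem 3.2 for which every $\tau$-slow run satisfies*
$$\min_{n\le N}g(w_n)\ge\Lambda R^2-\Delta .$$

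*Proof.* (a) A $1$-slow run has $\varepsilon_n/\beta_n\le\gamma$. Take $\tau_0$ from Lemma 3.1 for this bound, and let $\tau=\min\{1,\tau_0\Delta^2\}$. Suppose that $E_n>\Lambda R^2+\Delta$ for all $n\le N$. By induction, Lemma 3.1 gives $s_n\le R^2$ and $s_{n+1}\le s_n-\Delta t_n$. Hence $\sum_{n\le N}t_n\le R^2/\Delta$.

(b) Use (3.6). On $\Gamma$ we have $\|x\|^2=2+2\nu^2$ and $g=2\Lambda-\nu-2\delta\nu^2$. Put $\omega=R/\sqrt{2+2\nu^2}$. For small $\nu$, and then small $\rho$, we have $\omega^2g\ge\Lambda R^2-\Delta$ on $U_\rho$. Let $\tau'$ be given by Lemma 3.3. The assertion holds for $P(\omega,\tau'/N)$, with $x_1\in\omega\Gamma$ and $\tau=\tau'\min\{1,\omega\}$. $\square$

In (b) the mappings do not depend on the step sizes. The bound therefore also covers slow runs whose step sizes are tuned to $N$ or chosen adaptively.

**Remark 3.1.** The obstruction belongs to the method, since a cutting plane scheme in the spirit of Kelley [14] does have a uniform rate on the examples in $\mathbb R^6$. Let $x_n$ solve (1.1) over the intersection of the earlier cuts

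$$\{y:\langle G_\eta x_j,x_j-y\rangle\ge\|G_\eta x_j\|^2\},\qquad j<n,$$

each of which contains $\Omega$. Then $g(x_n)\le0$, $\|x_n-x^*\|\le\|Fx^*\|/\delta$, and $\|x_n-x_j\|\ge\|G_\eta x_j\|$ for $j<n$. So the number of steps with $\|G_\eta x_n\|>\Delta$ is bounded by a packing number that does not depend on $\eta$.

### 4. APPLICATIONS

**4.1. The hierarchical minimization problem.** In Theorems 4.2 and 4.3 of [6], the operator $F$ is a gradient. In that case there is no threshold.

**Theorem 4.1.** *Let $F=\nabla\Phi$, where $\Phi$ is $\delta$-strongly convex with an $l$-Lipschitz gradient. For every value of $l/\delta$, all conclusions of Theorem 3.1 hold with $\Lambda=-\delta/2$.*

*Proof.* For $y\in\Omega$, convexity gives $\langle Fy,x-y\rangle\le\Phi(x)-\Phi(y)\le\Phi(x)-\Phi(x^*)$. By strong convexity, the right side is at most $\langle Fx,x-x^*\rangle-\frac\delta2\|x-x^*\|^2$. This is (2.1). $\square$

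**4.2. Viscosity approximation.** Let $f$ be a $\rho$-Lipschitz mapping with $0\le\rho<1$. For $F=I-f$ and $\gamma=1$, the last line of (3.1) becomes the viscosity step $x_{n+1}=\beta_nf(z_n)+(1-\beta_n)z_n$; compare [15].

**Theorem 4.2.** *Assume (i)–(iv), with the restriction on $\gamma$ replaced by $\gamma=1$. The algorithm has a uniform rate for $I-f$, for all $\rho$-Lipschitz mappings $f$ on all real Hilbert spaces, if and only if $\rho\le\sqrt3/2$.*

*Proof.* Section 3.1 uses the restriction on $\gamma$ only through Lemma 2.2, whose conclusion now holds with $\kappa_0=1-\rho$. Given three points, put $\Sigma=\sum_j\|x_j-x_{j+1}\|^2$, and let $\bar f$ be the mean of the $f(x_j)$. Then

$$\sum_j\|f(x_j)-\bar f\|^2=\frac13\sum_j\|f(x_j)-f(x_{j+1})\|^2\le\frac{\rho^2}3\Sigma .$$

By the Cauchy–Schwarz inequality,

$$\sum_j\langle Fx_j,x_j-x_{j+1}\rangle=\frac\Sigma2-\sum_j\langle f(x_j)-\bar f,x_j-x_{j+1}\rangle\ge\Big(\frac12-\frac\rho{\sqrt3}\Big)\Sigma .$$

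So Theorem 3.1 applies when $\rho\le\sqrt3/2$.

If $\rho>\sqrt3/2$, put $l=\sqrt{1-\rho^2}<1/2$ and $\delta=l^2$. Then $l>2\delta$ and $1<2\delta/l^2$. Take $F$ from Theorem 3.2. By Lemma 2.2, $f=I-F$ is Lipschitz continuous with constant $\sqrt{1-2\delta+l^2}=\rho$. $\square$

**4.3. Affine operators.** For linear operators, once direct sums are allowed, 3-cyclic monotonicity is necessary as well as sufficient.

**Theorem 4.3.** *Let $B$ be a linear, $\delta$-strongly monotone operator on a real Hilbert space $\mathcal K$, with $\|B\|\le l$, and let the parameters be admissible. For $f\in\mathcal K^4\times\mathbb R^2$, put*

$$F_f=\operatorname{diag}(B,B,B,B,\delta,\delta)-f .$$

*Then (3.1) has a uniform rate for every $F_f$ if and only if $B$ is 3-cyclically monotone.*

*Proof.* If $B$ is 3-cyclically monotone, then so is $F_f$, and Theorem 3.1 applies.

Otherwise, take three points with a negative cyclic sum. This sum is invariant under translation and homogeneous under scaling. We may therefore assume that

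$$x_j=a\cos\frac{2\pi j}3+b\sin\frac{2\pi j}3,\qquad\|a\|^2+\|b\|^2=1 .$$

Put $\mu=\langle Ba,a\rangle+\langle Bb,b\rangle>0$ and $\chi=\langle Ba,b\rangle-\langle Bb,a\rangle$. The cyclic sum equals $\frac{3\sqrt3}4(\sqrt3\mu-\chi)$, so $\chi>\sqrt3\mu$.

The vectors $(a,b)$ and $(b,-a)$ are orthonormal in $\mathcal K^2$. The compression of $\operatorname{diag}(B,B)$ to their span is $\mu I+\chi J$, where $J$ is a rotation through a right angle. Hence $A=\operatorname{diag}(B,B,B,B)$ has a four-dimensional compression $\mu I+\chi J$, with $J$ skew and orthogonal.

Choose $\lambda$ with $\operatorname{Re}\lambda=\mu$ and $2|\lambda|^2=\mu^2+\chi^2>4\mu^2$. By (3.5), $(A_\lambda-\mu I)/\chi$ is also skew and orthogonal. Any two such operators on $\mathbb R^4$ are orthogonally equivalent. So $A$ satisfies (H), and Theorem 3.2 applies. $\square$

**4.4. The generalized multiple-set split feasibility problem.** Theorem 4.4 of [6] corresponds to

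$$T^{(i)}=P_{C^{(i)}},\qquad S^{(j)}=I-B^{(j)*}(I-P_{Q^{(j)}})B^{(j)},$$

with closed convex sets $C^{(i)},Q^{(j)}$, nonzero bounded linear operators $B^{(j)}$, $\zeta^{(i)}=1$ and $\vartheta^{(j)}=\|B^{(j)}\|^2$. Here the mappings $(I-T^{(i)})/\zeta^{(i)}$ and $(I-S^{(j)})/\vartheta^{(j)}$ are 1-inverse-strongly monotone. The same is true for nonexpansive mappings, with the constant $2$.

In these cases the standard averaging argument works for every condition number. We include it to show that Theorem 3.2(b) needs the larger class of generalized demimetric mappings.

**Theorem 4.4.** *Let the parameters be admissible, and let all $(I-T^{(i)})/\zeta^{(i)}$ and $(I-S^{(j)})/\vartheta^{(j)}$ be 1-inverse-strongly monotone. With sums and maxima over $n_1\le n\le N$, put*

$$\bar z=\frac{\sum t_nz_n}{\sum t_n},\qquad\Theta=\frac{1+\sum(\varepsilon_n+t_n^2)}{\sum t_n},\qquad\hat t=\max t_n .$$

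*If $\Theta\le1$, then $g(\bar z)\le C\Theta$ and all fixed point residuals at $\bar z$ are at most $C\hat t^{1/4}$, where $C$ depends only on the data.*

*Proof.* Summing (3.2) and using monotonicity gives $\langle Fy,\bar z-y\rangle\le C\Theta$ for $y\in\Omega$ with $\|y-x^*\|\le lD/\delta$. By (2.2), any other $y\in\Omega$ gives at most the value obtained for $y=x^*$. Hence $g(\bar z)\le C\Theta$.

Let $\lambda_n=t_n/\sum t_j$. Summing (3.2) with $y=x^*$ gives $\sum r_n^2\le C\sum t_n$, so $\sum\lambda_nr_n^2\le C\hat t$. If $G$ is one of the inverse-strongly monotone mappings, then it is nonexpansive, and $\|Gz_n\|\le Cr_n$. Moreover,

$$\sum\lambda_n\|Gz_n-G\bar z\|^2\le\sum\lambda_n\langle Gz_n-G\bar z,z_n-\bar z\rangle=\sum\lambda_n\langle Gz_n,z_n-\bar z\rangle\le C\hat t^{1/2}.$$

It follows that $\|G\bar z\|^2\le C\hat t^{1/2}$. $\square$

We close with a concrete instance of the construction.

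**Example 4.1.** Take $\lambda=1+2\mathrm i$ and $\nu=1/2$, so that $\delta=1$, $l=\sqrt{10}$ and $M=11/2$. On $\mathbb C^2\times\mathbb R^2$,

$$F(p,q,h,\xi)=\Big(\lambda p-\bar\lambda q,\ \lambda p+\bar\lambda q,\ h-\frac{11}2,\ \xi-\frac12\Big),\qquad g=\frac54|p+q|^2-\frac{11}2h-\frac12\xi .$$

The solution is $0$, and $g=2$ on the circle $\Gamma=\{(p,p,\frac12,\frac12):|p|=1\}$. For each fixed $\eta$, the iterates for $T=I-G_\eta$ converge to $0$ by [6, Theorem 3.1]. By Lemma 3.3, however, sufficiently slow runs that start on $\Gamma$ keep a gap close to $2$ for a number of steps at least proportional to $1/\eta$. The center of $\Gamma$ has gap $-3$, but it lies outside $K$, so by (3.8) its residual is bounded below by a positive number independent of $\eta$.
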